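\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Ber}{\mathrm{Ber}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The Optimal Noise Support for Many Unbiased, Non-Negative Private Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $(\eps,\delta)$-differentially private answers to $k$ overlapping count queries whose true values are at least $a\ge1$. As in the model of Sadeghi, Asoodeh and Calmon, the answers are computed from the counts, and must be unbiased non-negative integers within distance $D$ of the truth. Let $\ell=\ln(1/\delta)$, and suppose that $\eps\le1$, that $\delta\le(\eps/4)^4$, and that $\eps$ exceeds $\ln(1+1/a)$ by a constant factor. For queries fixed in advance, we prove that the smallest possible $D$ has order
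\[
\frac{\ell+\sqrt{k\ell}}{\eps}+\min\Big\{\frac k\eps,\ \frac{k\ell}{a\eps^2},\ \frac1\eps\sqrt{\frac{k\ell}{\delta}}\Big\}.
\]
Thus, with small counts and $\delta\le1/k$, the noise support grows linearly in $k$. Our mechanism correlates its answers, and we show that this is necessary. Fix $a$ and $\eps$, let $r=\lfloor\eps/\ln(1+1/a)\rfloor+1$, and let $k\ge r$ and $k/D\to0$. If each answer is unbiased given the earlier ones, then $\delta=\Omega((k/D)^r)$. When $\eps/\ln(1+1/a)$ is not an integer, we attain this bound and find its exact constant.
\end{abstract}

\section{Introduction}
Statistical agencies perturb the counts in their tables to protect the people being counted \cite{rinott,abs}. Users of the tables have expectations of their own. A published count should be a non-negative integer, it should never be far from the truth, and it should be right on average, so that sums over many small areas do not drift. These expectations are hardest to meet for small populations, where there is little room to perturb a count downwards.

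Sadeghi, Asoodeh and Calmon \cite{sac} made these requirements into design constraints for differential privacy (DP). Their formulation covers every true count $n\ge1$, with zero-mean noise supported on $[-\min\{n,D\}:D]$. They optimize a relaxation of DP for one query under the additional assumption $n\ge D$, and they close by asking how privacy degrades over many queries. Later work on the perturbation method of the Australian Bureau of Statistics also treats one query with a symmetric noise support \cite{abs}. The recent exact solution of \cite{rassouli} keeps one answer in its feasible range but allows bias. Enforcing non-negativity by post-processing is known to create bias \cite{mason,zhu}, and releasing microdata is known to cost accuracy \cite{abowd}.

For $k$ unconstrained queries, the benchmark error is $\sqrt{k\ln(1/\delta)}/\eps$. The lower bound comes from fingerprinting \cite{buv,su}, and it was matched in \cite{dk,gkm}. In particular, Dagan and Kur \cite{dk} attain it with independent, symmetric, bounded noise when $\eps\le 1$ and $\ln(1/\delta)\le k/\mathrm{polylog}(k)$. Their answers are unbiased, and become non-negative if clipped at zero. Either requirement is therefore free when imposed alone.

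The closest lower bound to ours is that of Nikolov and Tang \cite{nt}. For small $\eps$, and $\delta$ small compared with both $\eps^2/k^2$ and the inverse dataset size, they show that unbiased answers have variance $\Omega(k/\eps^2)$ near every dataset. They do not consider non-negativity, but with Proposition~\ref{prop:two} below their theorem gives $D=\Omega(k/(a\eps^2))$ in that range, where $a$ is the smallest allowed count. This falls short of the optimum by a factor of up to $\ln(1/\delta)$, and we are not aware of an earlier matching mechanism.

In this paper, we determine how far the guarantees of \cite{sac} can be extended to many queries and small counts. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the optimal $D$ up to a constant factor, for all $k$ and $a$, under the conditions stated in the abstract. For example, when $a=\eps=1$ and $\delta\le1/256$, the optimum has order
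\[
\ln(1/\delta)+\min\big\{k,\ \sqrt{k\ln(1/\delta)/\delta}\big\}.
\]
The square-root growth in $k$ thus begins only after about $\ln(1/\delta)/\delta$ queries. More generally, when $\delta\to0$ and $k/\ln(1/\delta)\to\infty$, the benchmark error is attainable if and only if $a$ is at least of the order of that error. In this sense the assumption $n\ge D$ of \cite{sac} cannot be relaxed by more than a constant factor.

Theorem~\ref{thm:fresh} concerns mechanisms that use fresh noise for each query, which includes every composition of mechanisms from the family in \cite{sac}. For fixed $a$ and $\eps$ and enough queries, their $\delta$ decays only polynomially in $D$. When $a=\eps=1$ and $k\ge2$, they need $D$ of order $k/\sqrt\delta$ as $\delta\to0$. One hidden random integer, shared by all answers, reduces this to $O(k+\ln(1/\delta))$.

Our proofs borrow several ideas. The lower bound combines fingerprinting with group privacy as in \cite{su}; the new step is a prior on a cycle that lets us use two group sizes at once. The mechanism mixes the two-point distributions of \cite{sac}. We shift its hidden integer in the way that the threshold is shifted in the sparse vector technique \cite[Sec.~3.6]{dr}. A shared noise scale appears in \cite{su}, and a shared additive offset in \cite{lebeda}. The achievability part of Theorem~\ref{thm:fresh} follows the simulation method of \cite{kov}.

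Notation: We write $[i:j]=\{i,\dots,j\}$, $x_+=\max\{x,0\}$, and $\|\cdot\|$ for the Euclidean norm. The $\chi^2$-divergence is $\chi^2(p\|q)=\sum p^2/q-1$. Throughout,
\[
\ell\doteq\ln(1/\delta),\qquad \eps_\star\doteq\ln(1+1/a).
\]

\section{Problem Formulation}
An analyst asks $k$ count queries. Their true values $n_1,\dots,n_k$ are promised to be at least a public integer $a\ge1$. The general formulation of \cite{sac} has $a=1$, and its explicit solution has $a=D$. We put no upper limit on the counts, although the lower bounds use only counts up to $a+6D$. The curator releases integers $Y_1,\dots,Y_k$. Keeping the numbering of \cite{sac}, we require the following for every $j$, where $D$ is a positive integer.
\begin{enumerate}
\item[\textbf{P1.}] $Y_j\ge0$ and $|Y_j-n_j|\le D$ with probability one.
\item[\textbf{P3.}] $\E[Y_j-n_j]=0$.
\end{enumerate}
A curator who answers each query by an unbiased mechanism with fresh randomness satisfies a stronger property.
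\begin{enumerate}
\item[\textbf{P3$^+$.}] $\E[Y_j-n_j\mid Y_1,\dots,Y_{j-1}]=0$.
\end{enumerate}
Property P2 of \cite{sac} prescribes the probability $\eta$ of an exact answer. We do not impose it. Our lower bounds therefore hold for every $\eta$, while our mechanisms do not aim at exact answers.

For $L\le u\le U$ with $L<U$, \emph{rounding $u$ to $\{L,U\}$} means returning $U$ with probability $(u-L)/(U-L)$, and $L$ otherwise. The result has mean $u$ and variance $(u-L)(U-u)$. No other distribution on $[L,U]$ with mean $u$ has larger variance \cite{bd}, which gives the following bound.

\begin{proposition}\label{prop:two}
For a fixed query with count $n$, P1 and P3 imply $\mathrm{Var}(Y)\le D\min\{n,D\}$.
\end{proposition}
\begin{proof}
With $Z=Y-n$ and $A=\min\{n,D\}$, expand $\E[(Z+A)(D-Z)]\ge0$.
\end{proof}

\subsection{The $(\eps,\delta)$-DP Conditions for Many Queries}
As in \cite{sac}, a mechanism sees the dataset only through the true counts (Remark~\ref{rem:general} relaxes this). Replacing one record changes each count by at most one. Since the queries may overlap arbitrarily, every such pattern of changes can occur.

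\begin{definition}
Let $P_n$ be the law of $(Y_1,\dots,Y_k)$ on the count vector $n$. The mechanism is $(\eps,\delta)$-DP if $P_n(S)\le e^\eps P_{n'}(S)+\delta$ for every event $S$ and all $n,n'\in\{a,a+1,\dots\}^k$ with $\|n-n'\|_\infty\le1$. We denote by $D^*$ the least $D$ for which such a mechanism satisfies P1 and P3.
\end{definition}

This definition concerns queries fixed in advance. For \emph{adaptive} queries, the answers are given one at a time, and $n_j,n'_j\ge a$ may be any functions of the earlier answers with $|n_j-n'_j|\le1$. The expectation in P3 then also averages over the choice of query.

Iterating the definition gives group privacy: if $\|n-n'\|_\infty\le g$, then
\begin{equation}\label{eq:group}
P_n(S)\le e^{g\eps}P_{n'}(S)+\delta\sum_{i=0}^{g-1}e^{i\eps}.
\end{equation}
The next example shows why P3 and P3$^+$ behave differently.

\begin{example}\label{ex:two}
Let $a=\eps=1$ and $k=2$. Under P3$^+$, the product $Y_1Y_2$ has mean $4$ on the counts $(2,2)$ and mean $1$ on $(1,1)$. In both cases it lies in $[0,(D+2)^2]$, so DP forces $4\le e+\delta(D+2)^2$. Now let $T$ be hidden, with $\Pr(T=t)=2^{-t-1}$ for $t\ge0$. Suppose that, given $T$, the answers are independent with means $n_j+T-1\ge0$. They are still unbiased. Since $\mathrm{Var}(T)=2$, the two means of $Y_1Y_2$ become $6$ and $3$, and their ratio is now below $e$.
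\end{example}

\section{The Optimal Noise Support for $n\ge a$}
In this section we assume
\begin{equation}\label{eq:range}
0<\eps\le1,\qquad 0<\delta\le(\eps/4)^4,
\end{equation}
so that $\ell>5$. We compare $D^*$ with
\begin{equation}\label{eq:phi}
\Phi\doteq\frac{\ell+\sqrt{k\ell}}{\eps}+\min\Big\{\frac k\eps,\ \frac{k\ell}{a\eps^2},\ \frac1\eps\sqrt{\frac{k\ell}{\delta}}\Big\}.
\end{equation}

\subsection{Lower Bounds on $D^*$}
Fix an $(\eps,\delta)$-DP mechanism satisfying P1 and P3. We will show that its variance must be large at some counts close to $a$, where Proposition~\ref{prop:two} is most restrictive.

Two count vectors at $\ell_\infty$-distance $2D+1$ have disjoint output supports. Hence \eqref{eq:group} gives $1\le e^{(2D+1)\eps}\delta/\eps\le e^{3D\eps}\delta^{3/4}$, that is,
\begin{equation}\label{eq:log}
D\ge\frac{\ell}{4\eps}.
\end{equation}
Put
\[
R\doteq\lceil\ell/\eps+80\delta D\rceil,\qquad \omega\doteq\pi/R.
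\]
By \eqref{eq:range} and \eqref{eq:log}, $R\le6D$. Let $\phi$ be uniform on $(\mathbb Z/2R\mathbb Z)^k$, and let $|\phi_j|\in[0:R]$ denote distance to zero on the cycle. Run the mechanism on the counts $n_j(\phi)=a+|\phi_j|$. Set $W_j=Y_j-a$ and $v=W/\|W\|$, with $v=0$ if $W=0$, and define
\[
\sigma\doteq-\sum_{j=1}^k v_j\cos(\omega\phi_j).
\]
Note that $|\sigma|\le\sqrt k$. Privacy gives a tail bound on $\sigma$ for each group size.

\begin{lemma}\label{lem:tail}
For every integer $1\le g\le R/2$, with $t_g\doteq(R/g)\sqrt{\ell/2}$,
\[
\Pr(\sigma>t_g)\le2\delta\sum_{i=0}^{g}e^{i\eps}.
\]
\end{lemma}
\begin{proof}
Let $s$ be uniform on $\{-1,1\}^k$ and independent of $(\phi,Y)$. Then $\phi'=\phi-gs$ is uniform and independent of $s$. By the sine subtraction formula,
\[
\Gamma\doteq\sum_j v_js_j\sin(\omega\phi'_j)
=\sigma\sin(\omega g)+\cos(\omega g)\sum_j v_js_j\sin(\omega\phi_j).
\]
Given $(\phi,Y)$, the last term is symmetric about zero. Also $\sin(\omega g)\ge2g/R$, so $t_g\sin(\omega g)\ge\sqrt{2\ell}$. Therefore
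\[
\Pr(\sigma>t_g)\le2\Pr(\Gamma>\sqrt{2\ell}).
\]
Given $(\phi',s)$, the event on the right is a set of outputs, and $\|n(\phi)-n(\phi')\|_\infty\le g$. If the mechanism were run on $n(\phi')$, then $s$ would be independent of $(\phi',v)$. Hoeffding's inequality would then bound the overall probability of the event by $e^{-\ell}=\delta$. Applying \eqref{eq:group} for each $(\phi',s)$ and averaging proves the lemma.
\end{proof}

We use a large group to control the typical size of $\sigma$, and a group of size one to control its rare extreme values.

\begin{lemma}\label{lem:var}
Let $V$ be the largest variance of an answer over all count vectors in $[a:a+R]^k$. Then
\[
V+R^2\ge\frac{k\ell}{(105\,\eps)^2}.
\]
\end{lemma}
\begin{proof}
On the cycle, the second difference of $x\mapsto|x|$ is $2$ at $0$, is $-2$ at $R$, and vanishes elsewhere. The second difference of $\cos(\omega x)$ is $-4\sin^2(\omega/2)\cos(\omega x)$. Summation by parts gives $-\sum_x|x|\cos(\omega x)=1/\sin^2(\omega/2)$. Since $\E[W_j\mid\phi]=|\phi_j|$ by P3,
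\begin{equation}\label{eq:corr}
\E[\|W\|\sigma]=\frac{k}{2R\sin^2(\omega/2)}\ge\frac{2kR}{\pi^2}\ge\frac{kR}5.
\end{equation}

Take $g=\lceil\ell/(8\eps)\rceil$, which is at most $\ell/(2\eps)\le R/2$. Lemma~\ref{lem:tail} and $\delta^{3/4}\le\eps^3/64$ give
\[
\Pr(\sigma>t_1)\le8\delta,\qquad
\Pr(\sigma>t_g)\le\frac{2e^2\delta^{7/8}}{\eps}\le\frac{\eps^2e^{-\ell/8}}4.
\]
As $\ell^2e^{-\ell/8}\le35$, it follows that
\[
\E[\min\{\sigma_+,t_1\}^2]\le t_g^2+t_1^2\Pr(\sigma>t_g)
\le\Big(32+\frac{35}8\Big)\frac{R^2\eps^2}{\ell}\le\frac{49R^2\eps^2}{\ell}.
\]
We also have $\E\|W\|^2\le k(V+R^2)$, and $\|W\|\sigma\le k(D+R)$ always. Splitting on the event $\{\sigma>t_1\}$ and using Cauchy--Schwarz,
\[
\E[\|W\|\sigma]\le\frac{7R\eps}{\sqrt\ell}\sqrt{k(V+R^2)}+8\delta k(D+R).
\]
The last term is at most $kR(\frac1{10}+\frac1{32})$. By \eqref{eq:corr}, the first term is then at least $kR/15$, which is the claim.
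\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that $D^*\ge c\,\Phi$ for all $k,a\ge1$ and all $\eps,\delta$ satisfying \eqref{eq:range}.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:two} gives $V\le D\min\{D,a+R\}$. From $R\le6D$ we get $R^2\le36D\min\{D,a+R\}$. Lemma~\ref{lem:var} now yields
\[
37\,D\min\{D,a+R\}\ge\frac{k\ell}{(105\,\eps)^2}.
\]
In particular $D=\Omega(\sqrt{k\ell}/\eps)$. Moreover, $a+R\le83\max\{\ell/\eps,a,\delta D\}$. So at least one of $D\ell/\eps$, $Da$ and $\delta D^2$ is $\Omega(k\ell/\eps^2)$. These three cases give the three terms of the minimum in \eqref{eq:phi}. The remaining term is \eqref{eq:log}.
\end{proof}

\begin{remark}\label{rem:general}
If also $\delta\le k^{-2}$, Theorem~\ref{thm:lower} holds for mechanisms that read the entire dataset. Let records lie in $\{0,1\}^k$ and let the queries be the column sums. Take $a$ all-one records and $g=\lceil\ell/(8\eps)\rceil$ copies of a uniform record $x$, and put $\sigma=\sum_jv_j(2x_j-1)$. Comparison with the dataset in which the copies are zero gives $\Pr(\sigma>\sqrt{2\ell})\le e^2\delta^{7/8}/\eps\le2/k$. Hence $\E\sigma_+^2\le2\ell+2$. Since $\E[\|W\|\sigma]=kg/2$, Cauchy--Schwarz gives $V+g^2\ge kg^2/(8\ell+8)$, where $V$ is now the largest variance on these datasets. This replaces Lemma~\ref{lem:var}, and the other steps are unchanged.
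\end{remark}

\subsection{Achievability of the Lower Bounds}
Suppose that $\eps_\star\le(1-\gamma)\eps$ for some $\gamma\in(0,1/2]$. This holds with $\gamma=1/2$ if $a\ge2/\eps$, and with $\gamma=0.3$ if $a=\eps=1$. Remark~\ref{rem:threshold} explains why a condition of this kind is needed. Set
\[
\eps_0=(1-\gamma)\eps,\qquad\eps_1=\gamma\eps,\qquad\ell'=\ln(4/\delta),\qquad m=\lceil\ell'/\eps_0\rceil.
\]
Our mechanism chooses a random window around each count and rounds to an endpoint. The hidden integer of Example~\ref{ex:two} shifts the mean of the rounding, and it also widens the distribution of the window's center.

\begin{definition}[Shared-offset mechanism]\label{def:mech}
Let $\lambda\ge\max\{m,10\}$ be an integer. Let $\psi:[a,\infty)\to[0,\infty)$ be non-decreasing and $1$-Lipschitz, with $|\psi(n+t)-n|\le\lambda$ for all $n\ge a$ and $t\in[0:m]$. Draw one hidden $T\in[0:m]$ with $\Pr(T=t)\propto e^{-\eps_0t}$. Given $T=t$, answer a query with count $n$ as follows.
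\begin{enumerate}
\item With $w=\lambda+t$, draw an integer $X$ from
\[
\Pr(X=x)=\frac{(w-|x-n|)_+^2}{K_w},\qquad K_w=\frac{w(2w^2+1)}3.
\]
\item Put $L=(X-4\lambda)_+$ and $U=X+4\lambda$. Round $u=\psi(n+t)$ to $\{L,U\}$ and release the result.
\end{enumerate}
\end{definition}

Since $|X-n|<2\lambda$ and $|X-u|<3\lambda$, we have
\begin{equation}\label{eq:room}
U-u\ge\lambda,\qquad u-L\ge\min\{u,\lambda\}.
\end{equation}
The rounding is thus well defined, and P1 holds with $D=6\lambda$. Truncating a geometric distribution lowers its mean, so
\begin{equation}\label{eq:mu}
\mu\doteq\E T\le\frac1{e^{\eps_0}-1}\le\min\{a,2/\eps\}.
\end{equation}
With the convention $0/0=0$, define
\[
\kappa\doteq\sup_{a\le x\le y\le x+2}\frac{(\psi(y)-\psi(x))^2}{\psi(y)}.
\]
The next lemma shows that raising $T$ by one almost compensates for a unit change of the count in either direction.

\begin{lemma}\label{lem:round}
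Let $n,n'\ge a$ with $|n-n'|\le1$, and let $t<m$. Let $p$ and $q$ be the laws of $(X,Y)$ for $(n,t)$ and $(n',t+1)$, respectively. Then
\[
p\le e^{5/\lambda}q\quad\text{pointwise},\qquad
\chi^2(p\|q)\le\xi\doteq\frac{100}{\lambda^2}+\frac{2\kappa}\lambda.
\]
\end{lemma}
\begin{proof}
Let $w=\lambda+t$, $h(x)=(w-|x-n|)_+$ and $h'(x)=(w+1-|x-n'|)_+$. Then $h\le h'\le h+2$. The likelihood ratio of $X$ is $\beta(h/h')^2$, where
\[
\beta=K_{w+1}/K_w\le(1+1/w)^3\le e^{3/\lambda}.
\]
The divergence $\chi_X^2$ between the laws of $X$ is the variance of this ratio under $q$. On the $2w+1$ points where $h'>0$, we have $0\le1-(h/h')^2\le4/h'$. Hence
\[
\chi_X^2\le\beta^2\,\E_q\Big[\frac{16}{h'(X)^2}\Big]=\frac{16\beta^2(2w+1)}{K_{w+1}}\le\frac{48\beta^2}{\lambda^2}.
\]

Now condition on $X=x$ with $h(x)>0$. The means $u=\psi(n+t)$ and $u'=\psi(n'+t+1)$ satisfy $0\le u'-u\le2$. If $u'=0$, the conditional laws coincide. Otherwise, by \eqref{eq:room}, their ratio is at most $1$ at $U$, and is $(U-u)/(U-u')\le1+2/\lambda$ at $L$. This proves the pointwise bound. Their divergence is
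\[
\chi_x^2=\frac{(u'-u)^2}{(u'-L)(U-u')}\le\frac4{\lambda^2}+\frac\kappa\lambda.
\]
Finally,
\[
\chi^2(p\|q)=\chi_X^2+\sum_x\frac{p_X(x)^2}{q_X(x)}\chi_x^2\le\chi_X^2+\beta\max_x\chi_x^2.
\]
This is at most $\xi$ because $\beta\le e^{0.3}<1.35$.
\end{proof}

The cost of raising $T$ is paid only once, however many queries are asked.

\begin{lemma}\label{lem:dp}
The shared-offset mechanism is $(\eps,\delta/2)$-DP for $k$ adaptive queries if either
\[
\text{(i) }\ \lambda\ge\frac{5k}{\eps_1},\qquad\text{or}\qquad
\text{(ii) }\ \lambda\ge\frac{10\ell'}{\eps_1}\ \text{ and }\ k\xi\le\frac{\eps_1^2}{11\ell'}.
\]
\end{lemma}
\begin{proof}
Let $P_t$ and $Q_t$ be the laws of $(X_j,Y_j)_{j\le k}$ on two neighboring inputs, given $T=t$. Fix $t<m$. The log-likelihood ratio $\Lambda=\ln(P_t/Q_{t+1})$ is a sum of $k$ terms, and Lemma~\ref{lem:round} applies to each of them given the past. Under (i), $\Lambda\le\eps_1$ always.

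Under (ii), take $\theta=2\ell'/\eps_1\in[1,\lambda/5]$. For $0\le z\le e^{5/\lambda}$, Taylor's theorem gives
\[
z^{1+\theta}\le1+(1+\theta)(z-1)+e\theta^2(z-1)^2.
\]
Each round therefore satisfies $\E_p[(p/q)^\theta]=\E_q[(p/q)^{1+\theta}]\le1+e\theta^2\xi$. Successive conditioning, Markov's inequality and $4e<11$ give
\[
P_t(\Lambda>\eps_1)\le\exp(-\theta\eps_1+ek\theta^2\xi)\le e^{-\ell'}=\delta/4.
\]

In both cases, $P_t(S)\le e^{\eps_1}Q_{t+1}(S)+\delta/4$ for every event $S$. Write $\pi_t=\Pr(T=t)$. Since $\pi_t=e^{\eps_0}\pi_{t+1}$ for $t<m$, and $\pi_m\le\delta/4$,
\[
\sum_{t=0}^m\pi_tP_t(S)\le e^{\eps}\sum_{t=0}^{m-1}\pi_{t+1}Q_{t+1}(S)+\frac\delta2.\qedhere
\]
\end{proof}

It remains to choose $\psi$ and to secure P3.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:range} and $\ln(1+1/a)\le(1-\gamma)\eps$ with $\gamma\in(0,1/2]$. Then
\[
c\,\Phi\le D^*\le C\gamma^{-2}\Phi
\]
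for absolute constants $c,C>0$. If $k\delta\le\ell$, the upper bound also holds for adaptive queries. For every $k$, adaptive queries can be answered under P1, P3 and $(\eps,\delta)$-DP with
\begin{equation}\label{eq:explicit}
D=6\max\Big\{10,\ \Big\lceil\frac{\ln(4/\delta)}{(1-\gamma)\eps}\Big\rceil,\ \Big\lceil\frac{5k}{\gamma\eps}\Big\rceil\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, note that condition (ii) and $\lambda\ge\max\{m,10\}$ both hold once $\lambda$ exceeds a large absolute constant times
\begin{equation}\label{eq:lambda}
\gamma^{-2}\Big(\frac{\ell+\sqrt{k\ell}}\eps+\frac{\kappa k\ell}{\eps^2}\Big).
\end{equation}

First take $\psi(x)=x-\mu$, which meets the conditions of Definition~\ref{def:mech} by \eqref{eq:mu}. Given $T$ and the past, $Y_j-n_j$ has mean $T-\mu$. So P3 holds, even for adaptive queries. Condition (i) gives \eqref{eq:explicit}, which is $O((k+\ell)/(\gamma\eps))$. The second term of the minimum in \eqref{eq:phi} is smaller than the first only if $a>\ell/\eps$. In that case $\mu\le a/2$ and $\kappa\le8/a$, so \eqref{eq:lambda} gives the second term. If $k\delta\le\ell$, the third term is no smaller than the first, and the proof is complete.

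For the third term, let $H=\sqrt{k\ell\delta}/\eps$ and take $\psi(x)=f(x-\mu)$, where
\[
f(z)=\begin{cases}z^2/(2H),&0\le z\le H,\\ z-H/2,&z\ge H.\end{cases}
\]
Since $0\le z-f(z)\le H/2$, this choice is allowed if $\lambda\ge m+H/2$. The function $\sqrt f$ is Lipschitz with constant $1/\sqrt{2H}$. For $0\le u\le u'$ we have $(u'-u)^2/u'\le4(\sqrt{u'}-\sqrt u)^2$, so $\kappa\le8/H$. Observe that
\[
\frac{k\ell}{H\eps^2}=\frac H\delta=\frac1\eps\sqrt{\frac{k\ell}\delta}.
\]
By \eqref{eq:lambda}, we obtain $(\eps,\delta/2)$-DP with $\lambda=O(\gamma^{-2}(\ell/\eps+H/\delta))$.

These answers are biased downwards. To correct them, toss one independent coin with heads probability $\delta/2$. On heads, add $(2/\delta)(z_j-f(z_j))$ to every answer $Y_j$, where $z_j=n_j+T-\mu$, and round the sum without bias to an adjacent integer. For queries fixed in advance, the new answer has mean $\E z_j=n_j$. The added amount lies in $[0,H/\delta+1]$, so P1 holds with $D=6\lambda+\lceil H/\delta\rceil$. The new mechanism is a mixture giving weight $1-\delta/2$ to an $(\eps,\delta/2)$-DP mechanism, so it is $(\eps,\delta)$-DP.
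\end{proof}

\section{The Optimal $\delta$ with Fresh Noise}
We now impose P3$^+$, allow any $\eps>0$, and drop \eqref{eq:range}. Let $\delta^+$ be the infimum of $\delta$ over mechanisms that satisfy P1 and P3$^+$ and are $(\eps,\delta)$-DP for $k$ adaptive queries. Define
\[
r\doteq\lfloor\eps/\eps_\star\rfloor+1,
\]
the least integer with $(a+1)^r>e^\eps a^r$. We first extend Example~\ref{ex:two}.

\begin{lemma}\label{lem:bin}
Let $k\ge r$ and $M=D+a+1$. Every $(\eps,\delta)$-DP mechanism satisfying P1 and P3$^+$, even if only for fixed queries, has
\begin{equation}\label{eq:bin}
\delta\ge\binom kr\frac{(a+1)^r\big(1-\frac{a+1}M\big)^{k-r}-e^\eps a^r}{M^r}.
\end{equation}
\end{lemma}
\begin{proof}
Let all counts equal $n\in\{a,a+1\}$, so that $0\le Y_j\le M$. Using independent randomness, turn each $Y_j$ into a bit $B_j\sim\Ber(Y_j/M)$. By P3$^+$, $\Pr(B_j=1\mid B_1,\dots,B_{j-1})=n/M$. The bits are therefore independent $\Ber(n/M)$ variables, whatever the mechanism. Post-processing preserves DP. Apply the DP inequality to the event that exactly $r$ bits equal one, whose probability for $n=a$ is at most $\binom kr(a/M)^r$.
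\end{proof}

\begin{remark}\label{rem:threshold}
For a single query, P3 and P3$^+$ coincide. If $\eps<\eps_\star$, then $r=1$, and \eqref{eq:bin} gives $D+a+1\ge(a+1-e^\eps a)/\delta$. For fixed $a$ and $\eps<\eps_\star$, the upper bound of Theorem~\ref{thm:upper} thus fails as $\delta\to0$.
\end{remark}

Unless $\eps$ is a multiple of $\eps_\star$, this test is asymptotically the only obstruction.

\begin{theorem}\label{thm:fresh}
Fix $a\ge1$ and $\eps>0$. As $k/D\to0$, uniformly over $k\ge r$,
\[
\delta^+\ge(1+o(1))\binom kr\frac{(a+1)^r-e^\eps a^r}{D^r}.
\]
If $\eps/\eps_\star$ is not an integer, equality holds, and it is attained by using one single-query mechanism independently for each query.
\end{theorem}
\begin{proof}
The inequality follows from Lemma~\ref{lem:bin}. For achievability, put
\[
\rho=k/D,\qquad\lambda=\lceil\rho^{1/4}D\rceil,\qquad\tau=\rho^{1/4}/\sqrt k,\qquad J=D-2\lambda.
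\]
Then $D\to\infty$ and $J=(1-o(1))D$, so we may assume $J\ge a+2$. On a count $n$, draw $Z\in[-\lambda:\lambda]$ with $\Pr(Z=z)\propto e^{-\tau|z|}$. Set
\[
X=n+Z,\qquad L=(X-D+\lambda)_+,\qquad U=X+D-\lambda,
\]
and round $n$ to $\{L,U\}$. With fresh randomness for each query, P1 and P3$^+$ hold.

We simulate the whole interaction from three independent blocks of variables. Let $b=1$ denote the input with counts $n_j$, and $b=0$ the neighboring input with counts $n'_j$. The simulator knows both inputs but not $b$. For each $j$ it receives independent variables
\[
G_j=Z_j+b,\qquad B_j^+\sim\Ber\Big(\frac{a+b}J\Big),\qquad B_j^-\sim\Ber\Big(\frac{a+1-b}J\Big),
\]
where $Z_j$ is distributed as $Z$. If $n_j=n'_j$, it answers round $j$ directly. Otherwise let $d=n_j-n'_j$ and $s=\min\{n_j,n'_j\}$. It sets $X=n'_j+dG_j$, which has the correct law because $Z$ is symmetric. It takes $B=B_j^+$ if $d=1$ and $B=B_j^-$ if $d=-1$. It then returns $U$ with probability
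\[
\frac{s-a+JB-L}{U-L},
\]
and $L$ otherwise. This number lies in $[0,1]$: since $s-\lambda\le X\le s+1+\lambda$, we have $L\le(s+1-J)_+\le s-a$ and $U\ge s+J$. Moreover, $B$ is independent of $X$ and the past, and $\E[s-a+JB]$ is the true count. The simulation is therefore exact.

Say that a block has \emph{cost} $(\eps',\delta')$ if its laws $P$ under $b=1$ and $Q$ under $b=0$ satisfy $P(S)\le e^{\eps'}Q(S)+\delta'$ for all $S$. Equivalently, $\min\{P,e^{\eps'}Q\}$ has mass at least $1-\delta'$. Taking products of these measures shows that the costs of independent blocks add.

Each $G_j$ is a $(\tau,e^{-\tau\lambda})$-DP release of $b$. By advanced composition \cite[Thm.~3.20]{dr}, for any $\zeta\in(0,1)$ the block $G$ has cost
\[
\big(\tau\sqrt{2k\ln(1/\zeta)}+k\tau(e^\tau-1),\ \ ke^{-\tau\lambda}+\zeta\big).
\]
Take $\zeta=\exp(-\rho^{-1/4})$. Since $\tau\lambda\ge\sqrt D$ and $1/D\le\rho\le1$, this cost is $(o(1),o(\rho^r))$.

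The likelihood ratio of the block $B^-$ is at most $((J-a)/(J-a-1))^k$, so its cost is $(O(\rho),0)$.

This leaves a budget $\eps'=\eps-o(1)$ for the block $B^+$, and we must bound $\sum(P-e^{\eps'}Q)_+$ over its bit patterns. A pattern with $i$ ones has likelihood ratio at most $e^{i\eps_\star}$. Because $\eps/\eps_\star$ is not an integer, $(r-1)\eps_\star<\eps'$ for small $\rho$, and patterns with $i<r$ contribute nothing. Those with $i=r$ contribute at most
\[
\binom kr\frac{(a+1)^r-e^{\eps'}a^r(1-a/J)^k}{J^r}
=(1+o(1))\binom kr\frac{(a+1)^r-e^\eps a^r}{D^r}.
\]
Those with $i>r$ have total probability at most $\binom k{r+1}((a+1)/J)^{r+1}=O(\rho^{r+1})$. As $\binom krD^{-r}\ge(\rho/r)^r$, all error terms are negligible. The ordered pair of neighboring inputs was arbitrary, which completes the proof.
\end{proof}

\section{Numerical Results}
Table~\ref{tab} compares fresh and shared randomness for $a=\eps=1$, where $r=2$. In each cell, the first number is a value of $D$ that violates \eqref{eq:bin}. It rules out that value, and every smaller one, for all mechanisms satisfying P1 and P3$^+$. The second number is the achievable value \eqref{eq:explicit} with $\gamma=0.3$. We have not optimized the constants in \eqref{eq:explicit}. Even so, for ten queries and $\delta=10^{-9}$, the shared offset reduces the noise support by a factor of more than $200$.

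\begin{table}[h]
\centering
\caption{Necessary $D$ with fresh noise / sufficient $D$ with a shared offset}\label{tab}
\begin{tabular}{r|ccc}
$k$&$\delta=10^{-6}$&$\delta=10^{-9}$&$\delta=10^{-12}$\\\hline
$2$&$>1{,}100$ / $204$&$>35{,}000$ / $204$&$>1.1\times10^6$ / $252$\\
$10$&$>7{,}500$ / $1{,}002$&$>240{,}000$ / $1{,}002$&$>7.5\times10^6$ / $1{,}002$\\
$100$&$>79{,}000$ / $10{,}002$&$>2.5\times10^6$ / $10{,}002$&$>7.9\times10^7$ / $10{,}002$
\end{tabular}
\end{table}

\section{Conclusion}
Under the hypotheses of Theorem~\ref{thm:upper}, we determined the smallest noise support for $k$ unbiased, non-negative private counts up to a constant factor. In the usual range $\delta\le1/k$, its order is $(k+\ell)/\eps$ whenever the minimum count is at most $\ell/\eps$, so the square-root gain of advanced composition is lost. Requiring each answer to be unbiased given the past costs much more: for fixed $a$ and $\eps$ and at least $r$ queries, $\delta$ can decay no faster than $D^{-r}$.

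Our bounds concern the hard limit $D$ for arbitrarily overlapping queries. Structured tables, in which each person contributes to few cells, may allow less noise. We also leave open the optimal trade-off with a prescribed probability $\eta$ of an exact answer, and the behavior of $\delta^+$ when $\eps$ is a multiple of $\ln(1+1/a)$.

\end{document}
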